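# All Relations among the Strong, Weak, and Very Weak Finite Context and Kernel Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We attach five numbers to a context-free language: the least number of contexts per nonterminal needed for the very weak, weak, and strong finite context property, and the least number of strings needed for the weak and strong finite kernel property. Each number may be infinite. We show that every quintuple satisfying the obvious inequalities occurs. This determines all inclusions among the corresponding language classes. In particular, the separations that Kanazawa and Yoshinaka obtained with two contexts or strings per nonterminal already hold with one, which is optimal.

**Keywords:** grammatical inference, distributional learning, finite context property, finite kernel property, context-free languages

## 1 Introduction

In the distributional learning of Clark [1] and Yoshinaka [9], a nonterminal is named by at most $k$ contexts or by at most $k$ strings. The target grammar must accordingly have a *finite context property* (FCP) or a *finite kernel property* (FKP). In the *strong* versions, the name determines the set of strings that the nonterminal derives. In the *weak* versions [9, 7], it determines the closure of this set. In the *very weak* versions, due to Kanazawa and Yoshinaka [4], the named sets need only be compatible with the productions and with the target language. The number $k$ matters as well, because it enters the exponent of the learner's update time.

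Kanazawa and Yoshinaka proved two separation theorems. Some language has a grammar with the weak 2-FCP and the weak 2-FKP, but none with the strong FCP or the strong FKP [4, Theorem 9]. Some language has a grammar with the very weak 2-FCP, but none with the weak FCP [4, Theorem 14]. Their later work enlarges the very weak class, first to a hierarchy in which contexts are used both positively and negatively [5], and then by regular and Boolean operations [6].

Both separations rest on two contexts that jointly accept a set which is not context-free. This method is unavailable for $k=1$, since a single context always accepts a context-free set. It also does not tell us how the required values of $k$ are related when a language has several of the properties.

We answer these questions completely. Let $\mathrm{vc}(L)$, $\mathrm{wc}(L)$, $\mathrm{sc}(L)$ be the least $k\ge1$ for which $L$ has a grammar with the very weak, weak, and strong $k$-FCP, respectively, or $\infty$ if there is no such $k$. Define $\mathrm{wk}(L)$ and $\mathrm{sk}(L)$ likewise for the weak and strong $k$-FKP. The definitions give
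$$\mathrm{vc}(L)\le \mathrm{wc}(L)\le \mathrm{sc}(L),\qquad \mathrm{wk}(L)\le \mathrm{sk}(L).\tag{1}$$
Our main result, Theorem 13, is that **these are the only constraints on the five numbers**. The hardest cases have $\mathrm{vc}(L)=1$. There we use an infinite regress: generating enough of the set named by one nonterminal requires another nonterminal whose name has higher rank.

Different properties of a language may be witnessed by different grammars, whereas one grammar has both weak properties in [4, Theorem 9]. We show that for $k=1$ this difference cannot be avoided (Proposition 15).

## 2 Preliminaries

A context-free grammar (CFG) may have several initial nonterminals. We write $L(G,A)$ for the set of terminal strings derived from $A$. Fix a language $L\subseteq\Sigma^*$. A *context* $(u,v)\in\Sigma^*\times\Sigma^*$ *accepts* $x$ if $uxv\in L$ and *rejects* it otherwise. It accepts a set if it accepts every member. Let $C^\triangleleft$ be the set of strings accepted by all contexts in $C$, and $K^\triangleright$ the set of contexts accepting $K$. The *closure* of $K$ is $K^{\triangleright\triangleleft}$ [2]. Sets $C^\triangleleft$ with $|C|\le k$ are *$k$-context-generated*, and sets $K^{\triangleright\triangleleft}$ with $|K|\le k$ are *$k$-kernel-generated*.

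A family $(X_A)$ indexed by the nonterminals is a *pre-fixed point* if $X_A\supseteq w_0X_{A_1}w_1\cdots X_{A_n}w_n$ for every production $A\to w_0A_1w_1\cdots A_nw_n$. In that case $L(G,A)\subseteq X_A$, and $A\Rightarrow^*uBv$ implies $uX_Bv\subseteq X_A$. The family is *sound* if the union of the sets at the initial nonterminals is $L(G)$.

Relative to $L=L(G)$, the grammar $G$ has

- the *strong $k$-FCP* if every $L(G,A)$ is $k$-context-generated;
- the *weak $k$-FCP* if every $L(G,A)^{\triangleright\triangleleft}$ is $k$-context-generated;
- the *very weak $k$-FCP* if some sound pre-fixed point consists of $k$-context-generated sets.

The variants of the $k$-FKP use kernel-generated sets instead. The sets $L(G,A)^{\triangleright\triangleleft}$ form a sound pre-fixed point [4, Proposition 1]. The very weak and weak $k$-FKP define the same languages [4, Proposition 10], so no sixth number is needed.

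We use Ogden's lemma [8] in the following form. Each CFG has a constant $N_0$ such that, whenever $A\Rightarrow^*w$ and at least $N_0$ positions of $w$ are marked, there are a nonterminal $E$ and a factorization $w=u_1u_2y_0v_2v_1$ with
$$A\Rightarrow^*u_1Ev_1,\qquad E\Rightarrow^*u_2Ev_2,\qquad E\Rightarrow^*y_0,$$
where either each of $u_1,u_2,y_0$ or each of $y_0,v_2,v_1$ contains a marked position.

For example, let $\ell,r,t,a,b$ be distinct letters, and suppose that the strings of $L$ containing both $\ell$ and $t$ are exactly $\ell a^ntb^nr$ for $n\ge0$. Pumping once shows that every CFG for $L$ has an initial nonterminal $A$ and a nonterminal $E$ with
$$A\Rightarrow^*\ell a^iEb^jr,\qquad E\Rightarrow^*a^mEb^m\quad(m\ge1),\qquad E\Rightarrow^*a^{i'}tb^{j'}.\tag{2}$$

## 3 Profiles and Components

The *profile* of $L$ is $(\mathrm{vc}(L),\mathrm{wc}(L),\mathrm{sc}(L);\mathrm{wk}(L),\mathrm{sk}(L))$. We assemble languages of prescribed profile from components over disjoint alphabets.

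Let $L_0\subseteq\Sigma_0^+$. A *host* of $L_0$ is a language $L=L_0\cup L'$ where $L'$ uses no letter of $\Sigma_0$. A *presentation* of $L_0$ is a CFG for $L_0$ whose only initial nonterminal $S$ occurs on no right-hand side. We say that $L_0$ *realizes* a quintuple if the following hold for every host $L$ and each of the five properties, $k$ being the corresponding entry.

- If $k<\infty$, some presentation of $L_0$ meets the requirement of the property, with bound $k$ and relative to $L$, at every nonterminal other than $S$.
- No CFG for $L$ has the property with a bound $l$ such that $1\le l<k$.

Properties of presentations are always meant in the sense of the first item. When a component is under discussion, $L$ is an arbitrary host, and $\triangleleft,\triangleright$ are relative to $L$.

**Lemma 1.** *Suppose that $L_1,\dots,L_n$ have disjoint alphabets and each realizes a quintuple. Let $o$ be a new letter. Then the profile of $L=\{o\}\cup L_1\cup\dots\cup L_n$ is the coordinatewise maximum of these quintuples.*

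*Proof.* The lower bounds hold because $L$ is a host of each $L_i$. For an upper bound, take the appropriate presentations, identify their initial nonterminals, and add $S\to o$. Assign to $S$ the set $L=\{(\varepsilon,\varepsilon)\}^\triangleleft=\{o\}^{\triangleright\triangleleft}$. $\square$

We let a nonterminal also denote the set it generates when the grammar is clear. To *label* $A$ is to add the production $S\to[_A\,A\,]_A$ with two new terminals. The resulting strings form the *$A$-part* of the language. To give $A$ a *token* is to add $A\to\dot A$ with a new terminal. (Such terminals are known as anchors [3].) For a nonempty regular set $R$, adding the *regular part* $R$ means adding the strings $[_R\,R\,]_R$, again with new brackets.

**Lemma 2.**

(i) *A labelled nonterminal generates a 1-context-generated set. If it has a token, this set is also 1-kernel-generated.*

(ii) *If $R$ is a regular part, then $R$ has a CFG all of whose nonterminals generate 1-context-generated sets. Moreover, $[_R\,R\,]_R$ can be derived from $S$ through nonterminals that generate 1-kernel-generated sets.*

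*Proof.* (i) We have $A=\{([_A,]_A)\}^\triangleleft$. The token can only come from $A\to\dot A$, so every context accepting $\dot A$ accepts $A$. Hence $A=\{\dot A\}^{\triangleright\triangleleft}$.

(ii) The right-linear grammar of the minimal automaton has nonterminals $u^{-1}R=\{([_Ru,\,]_R)\}^\triangleleft$. For each nonempty quotient $\rho=u^{-1}R$, put
$$A_\rho=\{[_Ru\}^{\triangleright\triangleleft}=[_R\,\{x\mid x\rho\subseteq R\}.$$
Take the productions $A_\rho\to[_R$ for $\rho\subseteq R$, and $A_\rho\to A_{\rho'}\sigma$ for letters $\sigma$ with $\sigma\rho\subseteq\rho'$. By induction on length, they generate exactly these sets. Add $S\to A_\rho\,]_R$ whenever $\varepsilon\in\rho$. $\square$

Regular parts will always be generated by the appropriate half of (ii), without further mention.

## 4 The Finite Context vs. Finite Kernel Properties

Throughout Sections 4–6, fix $k\in\{2,3,\dots,\infty\}$. The two examples of this section are quantitative versions of those in [4, Proposition 2].

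Let $\Theta_0=\{e_1,\dots,e_{k-1}\}$ if $k<\infty$, and $\Theta_0=\{e_1\}$ otherwise. Define $L_{\mathrm{vc}}$ by
$$S\to{\vdash}P{\dashv}\mid{\vdash}Q{\dashv},\qquad P\to aPb\mid c,\qquad Q\to aQbb\mid Qb\mid e\quad(e\in\Theta_0),$$
where $Q$ has a label and a token. If $k<\infty$, add the regular parts $R_e=(\{a,b,c\}\cup(\Theta_0\setminus\{e\}))^*$ for $e\in\Theta_0$.

**Lemma 3.** *$L_{\mathrm{vc}}$ realizes $(k,k,k;1,1)$.*

*Proof.* For finite $k$, the context $(\vdash,\dashv)$ and the $k-1$ contexts $([_{R_e},]_{R_e})$ jointly accept exactly $P$.

Every context accepting $c$ accepts $P$. Conversely, suppose ${\vdash}a^nxb^n{\dashv}\in L$ for all $n$. For large $n$ we have $a^nxb^n\notin Q$, so $x\in P$. Thus $P=\{c\}^{\triangleright\triangleleft}$, and the upper bounds follow from Lemma 2.

Now take any CFG for $L$, and let $E$ be as in (2) with $\ell={\vdash}$ and $t=c$. Suppose that a sound pre-fixed point has $X_E=C^\triangleleft$ with $|C|<k$. Each context in $C$ either has the form $({\vdash}a^p,b^q{\dashv})$ or lies in a regular part. If there is none of the first kind, then $cc\in X_E$, contradicting soundness.

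Otherwise $C$ avoids the part $R_e$ for some $e\in\Theta_0$. Hence $eb^l\in X_E$ for a sufficiently large $l$. By (2), ${\vdash}a^{i+mn}eb^{l+j+mn}{\dashv}\in L$ for all $n$, which fails for large $n$. $\square$

For the next two components, let $\Theta=\{t_1,\dots,t_k\}$ and $\mathcal T=\{\Theta\setminus\{t\}\mid t\in\Theta\}$ if $k<\infty$. Otherwise let $\Theta=\{t_1\}$ and $\mathcal T=\{\Theta\}$. Put $\Pi=\{a,b,c\}$ and $R=\Pi^*\Theta\Pi^*$. For each $\theta\in\mathcal T$, both components have a nonterminal $T_\theta$ with a label, a token, and the productions
$$T_\theta\to\varepsilon\mid gT_\theta\mid gT_\theta\sigma\qquad(\sigma\in\Pi\cup\theta).$$

**Lemma 4.** *In the presence of these parts, if $|K|<k$ and $uKv\subseteq R$, then only finitely many $x\in K^{\triangleright\triangleleft}$ satisfy $uxv\in R$.*

*Proof.* Some $\theta\in\mathcal T$ contains all letters of $\Theta$ occurring in $uKv$. For a sufficiently large $n$, the context $([_{T_\theta}g^nu,\ v\,]_{T_\theta})$ accepts $K$. It rejects every $x$ with $uxv\in R$ and $|uxv|>n$. $\square$

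Let $L_{\mathrm{wk}}$ consist of the $T_\theta$-parts and the part of a labelled nonterminal $P$ with productions $P\to aPb\mid t$ for $t\in\Theta$.

**Lemma 5.** *$L_{\mathrm{wk}}$ realizes $(1,1,1;k,k)$.*

*Proof.* All nonterminals other than $S$ are labelled, which gives the strong 1-FCP. For finite $k$, the contexts accepting all of $\Theta$ are $([_Pa^n,b^n]_P)$ for $n\ge0$. So $P=\Theta^{\triangleright\triangleleft}$, which gives the strong $k$-FKP.

In any CFG $G$ for $L$, take $E$ as in (2) with $\ell=[_P$ and $t=t_1$. If $L(G,E)^{\triangleright\triangleleft}=K^{\triangleright\triangleleft}$, then this set is infinite and $a^iK^{\triangleright\triangleleft}b^j\subseteq R$. Lemma 4 excludes $|K|<k$. $\square$

## 5 The Strong vs. Weak Finite Kernel Property

Let $L_{\mathrm{sk}}$ consist of the $T_\theta$-parts and the parts of two labelled nonterminals $P,R$ with productions
$$P\to aPb\mid R\mid\dot P,\qquad R\to\sigma R\mid R\sigma\mid t\qquad(\sigma\in\Pi,\ t\in\Theta).$$
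Thus $P=R\cup\{a^n\dot Pb^n\mid n\ge0\}$.

**Lemma 6.** *$L_{\mathrm{sk}}$ realizes $(1,1,1;1,k)$.*

*Proof.* The labels give the strong 1-FCP. For finite $k$, a context accepting all of $\Theta$ lies in the $P$-part or the $R$-part, and it accepts $R$. Hence $R=\Theta^{\triangleright\triangleleft}$, and the presentation has the strong $k$-FKP.

For the weak 1-FKP, treat $R$ as a regular part, and generate the $P$-part by
$$S\to[_P\,P'\,]_P\mid U'\,]_P,\qquad P'\to aP'b\mid\dot P,\qquad U\to[_P\ \mid U\sigma,\qquad U'\to Ut\mid U'\sigma,$$
where $\sigma\in\Pi$ and $t\in\Theta$. The sets $P'$, $U$, $U'$ are accepted by the same contexts as their respective members $\dot P$, $[_Pc$, $[_Pct_1$.

Suppose that a CFG $G$ for $L$ has the strong FKP with a bound below $k$. Take $E$ as in (2) with $\ell=[_P$ and $t=\dot P$. The set $L(G,E)$ is closed and $R\subseteq\{\dot P\}^{\triangleright\triangleleft}$, so $L(G,E)$ contains $a^{i'}t_1c^{N_0}b^{j'}$.

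Apply Ogden's lemma to this string, marking the letters $c$. We obtain a nonterminal $E'$ such that $L(G,E')$ is infinite and is accepted by a context $([_Pu,\ v\,]_P)$ in which $uv$ contains $c$. Hence $uL(G,E')v\subseteq R$. But $L(G,E')=K^{\triangleright\triangleleft}$ with $|K|<k$, contradicting Lemma 4. $\square$

## 6 The Strong vs. Weak vs. Very Weak Finite Context Properties

We construct the remaining components, $L_{\mathrm{wc}}$ and $L_{\mathrm{sc}}$, together. They differ only in a regular set $D$, with which we associate a string $z$:
$$L_{\mathrm{wc}}:\ D=\{\varepsilon\},\ z=ab;\qquad\qquad L_{\mathrm{sc}}:\ D=\{\varepsilon\}\cup d\{d,d'\}^*,\ z=d.$$
Let $\Delta=\{a,b\}$ and $\Gamma=\{a,b,c,d,d',e,f,\#,\%\}$. From now on $\sigma$ ranges over $\Delta$. Put $\kappa=k$ if $k<\infty$, and $\kappa=1$ otherwise.

The following nonterminals are all labelled, and $Z,Y,Y_a,Y_b$ also have tokens:
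$$\begin{aligned}
Z&\to\varepsilon\mid ZZ\mid\gamma\mid Y\mid Y_a\mid Y_b&&(\gamma\in\Gamma),\\
Y&\to\%^j\mid fY_a\mid fY_b\mid fYd\mid fYd'\mid ZeZ\mid Z\#Z&&(1\le j\le\kappa),\\
Y_\sigma&\to Y\mid Y_\sigma\sigma,\\
V_\sigma&\to\sigma\#c\mid\sigma V_\sigma c.
\end{aligned}$$
Thus $Z$ consists of all strings over $\Gamma$ and the four tokens. Define
$$\begin{gathered}
J=Z\{e,\#\}Z,\qquad I=Z\{f,\#\}J,\qquad W=(\{\varepsilon\}\cup Ze)\Delta^*,\\
H_1=\Delta^*\#c^*,\qquad H_2=Z(ab^+\cup ba^+)\#c^*,\\
H_3=Ze\{\sigma^i\#c^s\mid\sigma\in\Delta,\ 0\le i<s\},\qquad H_4=Z\{\sigma^i\#c^s\mid\sigma\in\Delta,\ i>s\ge0\},\\
H=H_1\cup H_2\cup H_3\cup H_4,\qquad M=I\cup ZfY\cup HY\cup WD.
\end{gathered}$$
The component consists of the *main part* ${\vdash}M{\dashv}$, the six labelled parts above, the regular parts $c^*$ and $D$, and the following *filter parts*. Put $\Omega=\Gamma\cup\{\dashv\}$ and $\Lambda=\{a,b,d,d',\dashv\}$.

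- If $k<\infty$, the filter parts are the regular parts
$$R_r=\Delta^*D\{\varepsilon,\dashv\}\ \cup\ \{x\in\Omega^*\mid |x|_e+|x|_\%\not\equiv r\pmod k\}\qquad(1\le r\le k),$$
where $|x|_\gamma$ counts the occurrences of $\gamma$ in $x$.
- If $k=\infty$, they are the regular part $g^*$ and the parts of two labelled nonterminals with productions
$$F\to\varepsilon\mid F\omega\mid gF\omega\mid\dot F\quad(\omega\in\Omega),\qquad \Phi\to g^*\mid F\mid\Phi\lambda\quad(\lambda\in\Lambda).$$
Thus $\Phi=g^*\Lambda^*\cup F$.

In productions, $g^*$, $c^*$ and $D$ stand for the nonterminals supplied by Lemma 2(ii). A finite union of products, such as $I$, abbreviates one right-hand side for each product.

Call a string of $Z$ *quiet* if it contains neither $f$ nor $\#$. If $u\in Z$ is not quiet, then $uJ\subseteq I$. In particular, the $Y$-factor of a string in $(ZfY\cup HY)\setminus I$ is not in $J$.

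Let $Q=a^*\cup b^*\cup\{d,d'\}$. For $v\in\{a,b,d,d'\}^*$, let $n(v)$ be the least $m$ with $v\in Q^m$. The productions give
$$Y=J\cup\bigcup_{m\ge0}f^m\bigl(\{\%,\dots,\%^\kappa,\dot Y\}\cup f\dot Y_aa^*\cup f\dot Y_bb^*\bigr)Q^m.\tag{3}$$
So a string in $Y\setminus J$ with suffix $v$ has at least $n(v)$ letters $f$. Also
$$xz\in Y\setminus J\quad\Longrightarrow\quad x\in fY,\tag{4}$$
because removing $z$ removes the last nonempty $Q$-factor entirely.

**Lemma 7.** *Let $u$ be quiet.*

(i) *If $u\in W$, $v\in\Delta^*D$ and $1\le j\le\kappa$, then $u\#c^sf^m\%^jv\notin M$ if and only if*
$$m<n(v),\qquad\text{or}\qquad m=n(v)\ \text{ and }\ u\in Ze\{a^s,b^s\}.$$

(ii) *If $uv\in M$, then at least one of the following holds:*

- (a) *$Zv\subseteq M$;*
- (b) *$v\in H_1Y$, and $u$ does not end in $d$;*
- (c) *$uv\in WD$, and $v$ contains no $e$.*

*Proof.* (i) The string is in neither $I$ nor $WD$. By (3), it is in $ZfY$ exactly when $m>n(v)$. It is in $HY$ exactly when $m\ge n(v)$ and $u\#c^s\in H$. For $u\in W$, the last condition fails exactly when $u\in Ze\{a^s,b^s\}$.

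(ii) If $uv$ is in $I$ or $ZfY$, then so is $v$, and (a) holds. If $uv\in WD$ and $v$ contains $e$, then $v\in Ze\Delta^*D$, and (a) holds again.

Suppose $uv\in HY$. The displayed $\#$ of $H$ lies in $v$. If $v$ has a letter outside $\Delta$ before this $\#$, or if $u$ ends in $d$, then the $H$-factor is in $H_2\cup H_3\cup H_4$, and the leading $Z$ covers all of $u$. This gives (a). Otherwise (b) holds. $\square$

Part (i) drives the regress. The context $({\vdash}u,v{\dashv})$ imposes the threshold $n(v)$ on $m$, and at the threshold it excludes at most one value of $s$. Finitely many such contexts can exclude infinitely many values of $s$ only if one of them has a higher threshold.

**Lemma 8.** *Both components have a presentation with the very weak 1-FCP, and one with the strong $k$-FCP if $k<\infty$. The component $L_{\mathrm{sc}}$ has a presentation with the weak 1-FCP.*

*Proof.* The set $H'=H_2\cup H_3\cup H_4$ is a finite union of products:
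$$H'=Z(aV_b\cup bV_a)c^*\ \cup\ \bigcup_\sigma\bigl(Ze(V_\sigma\cup\{\#\})c\,c^*\ \cup\ Z\sigma(V_\sigma\cup\{\#\})\bigr).$$
Since $\Delta M\subseteq M$, the main part is generated by
$$S\to{\vdash}M{\dashv},\qquad M\to\sigma M\mid I\mid ZfY\mid\#c^*Y\mid H'Y\mid B\mid ZeB,\qquad B\to\sigma B\mid D.$$
We have $M=\{(\vdash,\dashv)\}^\triangleleft$, so by Lemma 2 only $B$ needs attention. For finite $k$, the $k$ contexts $([_{R_r},\ {\dashv}\,]_{R_r})$ jointly accept exactly $\Delta^*D$. This gives the strong $k$-FCP.

For the very weak 1-FCP, assign to $B$ the set
$$X_B=\{({\vdash},z{\dashv})\}^\triangleleft=\{x\mid xz\in M\},$$
and to every other nonterminal the set it generates. Clearly $\Delta X_B\cup D\subseteq X_B$. By (4),
$$X_B\subseteq I\cup ZffY\cup HfY\cup WD.\tag{5}$$
Hence $X_B\cup ZeX_B\subseteq I\cup ZfY\cup WD\subseteq M$, and we have a sound pre-fixed point.

For $L_{\mathrm{sc}}$, add the productions
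$$B\to I\mid ZffY\mid\#c^*fY\mid H'fY\mid ZeD.$$
Their right-hand sides lie in $X_B$, since $fYd\subseteq Y$. So the pre-fixed point and the language are unchanged. By (5), $B$ now generates all of $X_B$ outside $Ze\Delta^*D$. It remains to show that a context accepting the strings $\dot Ze$ and $\dot Zed$, both generated by $B$, accepts $Ze\Delta^*D$.

If the context lies in the part of $Z$, $Y$ or $Y_\sigma$, it accepts all of $J$. Otherwise it has the form $({\vdash}u,v{\dashv})$, and it again accepts $J$ unless $u$ is quiet. For quiet $u$, apply Lemma 7(ii) to the pair $u\dot Zed,\ v$. Case (a) gives the conclusion, and case (b) is impossible. In case (c) we have $v\in\{d,d'\}^*$. Then $u\dot Zev\in M$ forces $v\in D$, so $uZe\Delta^*Dv\subseteq WD$. $\square$

**Lemma 9.** *Both components have a presentation with the strong 1-FKP.*

*Proof.* Lemma 2 covers the regular parts and the nonterminals with tokens.

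If $k=\infty$, we must generate $[_\Phi\, g^*\Lambda^*\,]_\Phi$. The evident right-linear grammar has the nonterminals
$$\Lambda^*\,]_\Phi=\{\,]_\Phi\}^{\triangleright\triangleleft},\qquad g^*\Lambda^*\,]_\Phi=\{g\,]_\Phi\}^{\triangleright\triangleleft}.$$
The first equality holds because $\Phi\Lambda^*\subseteq\Phi$ and the contexts $([_\Phi g^na,\varepsilon)$ jointly accept only $\Lambda^*\,]_\Phi$. The second holds because the contexts accepting $g\,]_\Phi$ are exactly the $([_\Phi g^n,\varepsilon)$.

Next, $L$ is closed under the replacements
$$\sigma\#c\mapsto\sigma\sigma\#cc,\qquad \sigma\tau\mapsto\sigma\sigma\tau\quad(\tau\in\{a,b,d,\dashv\}\setminus\{\sigma\}),\qquad ab\mapsto abb,\qquad ba\mapsto baa.\tag{6}$$
Outside the main part this is immediate from the definitions and (3). The set $I$ is closed under inserting letters. In a string of $M\setminus I$, the first replacement takes place within the $Z$ of $ZfY$, or around the displayed $\#$ of some $H_i$. It preserves each of these sets. The other replacements double a letter $a$ or $b$. Such doubling preserves each set in the definition of $M$, except within the block $\sigma^i$ of $H_3$. No letter of that block has a neighbour of the kind required by (6).

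The first replacement and the label of $V_\sigma$ give $V_\sigma=\{\sigma\#c\}^{\triangleright\triangleleft}$.

Put $T_{\sigma\tau}=\{\sigma\tau\}^{\triangleright\triangleleft}$ for $\tau$ as in (6), using $\tau=d$ only for $L_{\mathrm{sc}}$. The filter contexts $([_{R_r},]_{R_r})$ or $([_\Phi g^na,]_\Phi)$ show that $T_{\sigma\tau}\subseteq\Lambda^*$. In the following table, the left inclusions come from (6). The right inclusions come from the listed contexts, all of which accept $\sigma\tau$.

| Case | Inclusions | Contexts |
|---|---|---|
| $\tau\in\Delta$ | $\sigma^+\tau^+\subseteq T_{\sigma\tau}\subseteq\sigma^+\tau^+$ | $([_Yff\%\sigma,\ \tau\,]_Y)$ and all $({\vdash}e,\ \#c^s\%{\dashv})$ |
| $\tau=d$ | $\sigma^+d\subseteq T_{\sigma d}\subseteq\sigma^*d$ | $([_Yff\%\sigma,\ ]_Y)$ and $({\vdash},\ d'{\dashv})$ |
| $\tau={\dashv}$ | $\sigma^+{\dashv}\subseteq T_{\sigma\dashv}\subseteq\sigma^*{\dashv}$ | $({\vdash}\#f\%\sigma,\ \varepsilon)$ |

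Each $T_{\sigma\tau}$ therefore has a grammar in which it is the only nonterminal.

For $w\in\{\varepsilon,\#,d\}$, we have $\{{\vdash}w\}^{\triangleright\triangleleft}={\vdash}P_w$, where $P_w=\{x\mid xy\in M\text{ whenever }wy\in M\}$. We claim that
$$\begin{aligned}
P_\varepsilon&=I\cup\Delta^*\cup Ze(a^+b\cup b^+a)\Delta^*,\\
P_\#&=I\cup H_1\cup H_2\cup H_3,\\
P_d&=I\cup Wd\{d,d'\}^*\qquad\text{(for $L_{\mathrm{sc}}$ only)}.
\end{aligned}$$
Since $IZ\subseteq I$, it suffices to consider strings $x\notin I$.

*The set $P_\varepsilon$.* The inclusion $\supseteq$ follows from Lemma 7(ii) with $u=\varepsilon$. Conversely, let $x\in P_\varepsilon$ and $j>|x|$. The string $x(ab)^j\in M$ has too few letters $f$ to be in $ZfY\cup HY$. So it is in $WD$, and $x\in W$. Since $x\notin I$, it is quiet. Testing with $y=\#c^s\%$ excludes $x\in Ze\{a^s,b^s\}$, by Lemma 7(i).

*The set $P_\#$.* If $\#y\in M$, then $y\in J\cup ZfY\cup c^*Y$. This gives $\supseteq$. Conversely, $x\in P_\#$ implies $xc^j\%\in M$ for all $j$. For $j>|x|$, this forces $xc^j\in H_1\cup H_2\cup H_3$. So either $x\in H_1\cup H_2$, or $x=u\#c^s$ with a quiet $u\in Ze\sigma^i$. In the latter case $i<s$, since otherwise $xc^{i-s}\%\notin M$ by Lemma 7(i).

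*The set $P_d$.* By Lemma 7(ii), $dy\in M$ implies $Zy\subseteq M$ or $y\in\{d,d'\}^*$. This gives $\supseteq$. Conversely, let $x\in P_d$ and $j>|x|$. Counting letters $f$ shows that $x(d')^j\in WD$, so $x\in Wd\{d,d'\}^*$.

The sets $U_w={\vdash}P_w$ and the main part are now generated exactly by
$$\begin{aligned}
U_\varepsilon&\to{\vdash}\mid U_\varepsilon\sigma\mid{\vdash}I\mid{\vdash}Ze(T_{ab}\cup T_{ba}),\\
U_\#&\to U_\varepsilon\#\mid U_\#c\mid{\vdash}I\mid{\vdash}Z(T_{ab}\cup T_{ba})\#\mid{\vdash}Ze(V_\sigma\cup\{\#\})c,\\
U_d&\to U_\varepsilon d\mid U_d\,d\mid U_d\,d'\mid{\vdash}I\mid{\vdash}Zed\mid{\vdash}ZeT_{\sigma d},\\
S&\to U_\varepsilon{\dashv}\mid U_d{\dashv}\mid{\vdash}Ze{\dashv}\mid{\vdash}ZeT_{\sigma\dashv}\mid U_\#Y{\dashv}\mid{\vdash}Z\sigma(V_\sigma\cup\{\#\})Y{\dashv}\mid{\vdash}ZfY{\dashv},
\end{aligned}$$
where $U_d$ is omitted for $L_{\mathrm{wc}}$. The first four alternatives for $S$ cover $I\cup WD$, and the next two cover $HY$. $\square$

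We turn to the lower bounds. A *slot* is a context $(p,q)$ such that $p$ ends in $a$ or $b$, and $pq$ belongs to $L$ but to neither $V_\sigma$-part. A slot is *ranked* if it is $({\vdash}u,v{\dashv})$ with $u\in W$ quiet and $v\in\Delta^*D$. Its *rank* is then $n(v)$.

**Lemma 10.** *For every finite set of fewer than $k$ slots, there is $j\in\{1,\dots,\kappa\}$ such that the following holds for all sufficiently large $N$ and all $\sigma,m$. Each slot in the set accepts $e^j\sigma^N$. It also accepts $\#c^Nf^m\%^j$, unless it is ranked with rank greater than $m$.*

*Proof.* Both strings are in $J$, so slots in the parts of $Z$, $Y$ and $Y_\sigma$ accept them. Slots in the parts of $F$ and $\Phi$ accept all sufficiently long strings over $\Omega$. A slot in a part $R_r$ accepts both strings for all but at most one value of $j$. As there are fewer than $k$ slots, one value of $j$ suits all of these. The remaining regular parts contain no slots.

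Consider a slot $({\vdash}u,v{\dashv})$. If $u$ is not quiet, the slot accepts $J$. Otherwise apply Lemma 7(ii). In case (a), the slot accepts all of $Z$.

In case (b), write $v=w\#c^sy$ with $w\in\Delta^*$ and $y\in Y$. For $N>s$ we have $ue^j\sigma^Nw\#c^s\in H_2\cup H_4$, so the first string is accepted. Inserting the second string yields a member of $I$.

In case (c), the slot is ranked, because $u$ ends in a letter of $\Delta$. Then $ue^j\sigma^Nv\in WD$. The assertion about the second string follows from Lemma 7(i) once $N>|u|$. $\square$

**Lemma 11.** *Let $1\le l<k$. No host of $L_{\mathrm{wc}}$ has a CFG with the weak $l$-FCP, and no host of $L_{\mathrm{sc}}$ has a CFG with the strong $l$-FCP.*

*Proof.* Suppose that $G$ is such a grammar. Write $X_E=L(G,E)^{\triangleright\triangleleft}=C_E^\triangleleft$ with $|C_E|\le l$. A *witness of rank $n$* is a pair $(E,y)$ with $y\in L(G,E)$ such that $(py,q)$ is a slot for every $(p,q)\in C_E$, and one of these slots is ranked with rank $n$. The ranks of witnesses are bounded by the lengths of the finitely many strings $q$. We show that they are also unbounded.

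*Claim.* Suppose that $(p,q)$ accepts $X_E$ and that $xx'\in L(G,E)$, where $x$ ends in $\sigma^{N_0}$ and $x'\in\{\varepsilon,\dashv\}$. Suppose further that $px={\vdash}u$ and $x'q=v{\dashv}$, where $u\in Ze\sigma^*$ is quiet and $v\in\Delta^*D$ does not begin with $\sigma$. Then there is a witness of rank greater than $n=n(v)$.

To prove the claim, mark the last $N_0$ positions of $x$. Ogden's lemma gives $xx'=u_1u_2y_0v_2v_1$ and a nonterminal $E'$. Every context $(pu_1u_2^i,\ v_2^iv_1q)$ accepts $X_{E'}$. We find $y$ ending in $\sigma$ and $y'\in\{\varepsilon,\dashv\}$ such that $yy'\in L(G,E')$ and, for infinitely many $N$,
$$y\,\#c^Nf^n\%^j\,y'\notin X_{E'}\qquad\text{for all }j\in\{1,\dots,\kappa\}.\tag{7}$$

First suppose that $u_1,u_2,y_0$ contain marks. Then $u_2\in\sigma^+$, and $y_0=yy'$ with $y\in\sigma^+$ and $y'\in\{\varepsilon,\dashv\}$. A string of the main part has only one $\dashv$, so $v_2\in\sigma^*$. The slots $(pu_1u_2^iy,\ y'v_2^iv_1q)$ are therefore ranked, with rank at least $n$. Their left components end in $e\sigma^N$ for values of $N$ that tend to infinity with $i$. Lemma 7(i) gives (7).

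Otherwise $y_0,v_2,v_1$ contain marks. Put $y=u_2y_0v_2$ and $y'=\varepsilon$. Then $v_1q\in\sigma^+v{\dashv}$, so $(pu_1y,\ v_1q)$ is a ranked slot of rank $n+1$. Again Lemma 7(i) gives (7).

Let $(p',q')\in C_{E'}$, and suppose that $p'yy'q'$ lies in a $V_\tau$-part. Then $y'=\varepsilon$, and $(p',q')$ places both $y_0$ and $u_2y_0v_2$ in that part. Both strings end in $\sigma$, so both are powers of $\tau$. We get two members of $V_\tau$ with equally many letters $c$ but different lengths, which is impossible. Hence every $(p'y,\ y'q')$ is a slot.

By (7) and Lemma 10, one of these slots is ranked with rank greater than $n$. Since this rank is positive, $y'\ne{\dashv}$. So $(E',y)$ is a witness, and the claim is proved.

Apply the claim to an initial nonterminal deriving ${\vdash}ea^{N_0}{\dashv}$, with $p=q=\varepsilon$. This shows that a witness exists.

Now let $(E,y)$ be a witness of rank $n$. Choose $(p,q)\in C_E$ such that $(py,q)=({\vdash}u,v{\dashv})$ has rank $n$, and choose $\sigma$ with which $v$ does not begin. By Lemma 10,
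$$ye^j\sigma^N\in X_E\qquad\text{for some $j$ and some }N\ge N_0+|p|.$$

For $L_{\mathrm{sc}}$ we have $X_E=L(G,E)$, so the claim applies with $x=ye^j\sigma^N$ and $x'=\varepsilon$.

For $L_{\mathrm{wc}}$, consider the context $(p,\ \sigma\#c^{N+1}\%{\dashv})$. It rejects $ye^j\sigma^N$ by Lemma 7(i). Since $X_E$ is the closure of $L(G,E)$, it rejects some $x\in L(G,E)$. As $pxq\in L$ ends in $\dashv$, we can write $px={\vdash}u'$ with $u'v\in M$.

The rejection implies that $u'$ is quiet. So $u'v$ is quiet and lies in $WD=W$, whence $u'\in W$. By Lemma 7(i), the rejection now forces $u'\in Ze\sigma^N$. The claim applies to this $x$, with $x'=\varepsilon$.

In both cases there is a witness of rank greater than $n$, which gives the contradiction. $\square$

Lemmas 8, 9 and 11 prove the following.

**Theorem 12.** *$L_{\mathrm{wc}}$ realizes $(1,k,k;1,1)$, and $L_{\mathrm{sc}}$ realizes $(1,1,k;1,1)$.*

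## 7 The Possible Profiles

**Theorem 13.** *Let $k_1,\dots,k_5\in\{1,2,\dots,\infty\}$. There is a context-free language with profile $(k_1,k_2,k_3;k_4,k_5)$ if and only if $k_1\le k_2\le k_3$ and $k_4\le k_5$.*

*Proof.* Necessity is (1). For sufficiency, take copies of $L_{\mathrm{vc}},L_{\mathrm{wc}},L_{\mathrm{sc}},L_{\mathrm{wk}},L_{\mathrm{sk}}$ over disjoint alphabets, with parameters $k_1,\dots,k_5$ respectively. Omit those whose parameter is 1. By Lemmas 3, 5 and 6 and Theorem 12, they realize
$$(k_1,k_1,k_1;1,1),\quad(1,k_2,k_2;1,1),\quad(1,1,k_3;1,1),\quad(1,1,1;k_4,k_4),\quad(1,1,1;1,k_5).$$
The coordinatewise maximum is $(k_1,k_2,k_3;k_4,k_5)$. Apply Lemma 1. $\square$

Membership in each FCP or FKP class is a condition on one coordinate of the profile. So an inclusion between Boolean combinations of these classes holds only if it follows from (1). The profiles $(1,\infty,\infty;1,1)$ and $(1,1,\infty;1,\infty)$ give the separations announced in the abstract.

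**Corollary 14.**

(i) *Some language has a CFG with the very weak 1-FCP and a CFG with the strong 1-FKP, but no CFG with the weak $k$-FCP for any $k$.*

(ii) *Some language has a CFG with the weak 1-FCP and a CFG with the weak 1-FKP, but no CFG with the strong $k$-FCP or the strong $k$-FKP for any $k$.*

The two grammars in (ii) must be different.

**Proposition 15.** *If a CFG $G$ has both the weak 1-FCP and the weak 1-FKP, then $L=L(G)$ has a CFG with the strong 1-FCP.*

*Proof.* Write $X_A=L(G,A)^{\triangleright\triangleleft}=C_A^\triangleleft=K_A^{\triangleright\triangleleft}$ with $|C_A|,|K_A|\le1$. The residual (cf. [2])
$$X_A/X_B=\{x\mid xX_B\subseteq X_A\}=\{(u,tv)\mid(u,v)\in C_A,\ t\in K_B\}^\triangleleft$$
is 1-context-generated. By symmetry, so is $X_B\backslash X_A=\{x\mid X_Bx\subseteq X_A\}$. Let $\mathcal F$ be the finite family consisting of these residuals, the sets $X_A$, and the sets $L$ and $\Sigma^*=\emptyset^\triangleleft$. We show that for $uv\ne\varepsilon$, the set $\{(u,v)\}^\triangleleft$ is a finite union of products of letters and members of $\mathcal F$.

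Take a derivation tree of $uxv$. Call a node *outer* if its yield includes a position of $u$ or $v$. Call an internal outer node *simple* if it has exactly one outer child and this child is internal. At most $2|uv|$ internal outer nodes are not simple. Hence there are at most $2|uv|$ maximal chains of simple nodes.

Each chain gives a derivation $A\Rightarrow^*x_1Bx_2$ in which all letters of $x_1x_2$ belong to $x$. Since the node $B$ is outer, one of $x_1,x_2$ is empty. The other belongs to $X_A/X_B$ or $X_B\backslash X_A$, and if it is nonempty we replace it by that set. Also, whenever a non-outer child $A$ of a non-simple outer node has a nonempty yield, we replace that yield by $X_A$.

This turns $x$ into a product $\pi$ whose length is bounded in terms of $G$ and $|uv|$. We have $x\in\pi$. Induction from the leaves, using the pre-fixed point $(X_A)$, gives $u\pi v\subseteq L$. Only finitely many such products exist, which proves the assertion.

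For each $F\in\mathcal F$ and each letter $a$, the quotient $a^{-1}F$ is thus a finite union of products $\pi$. Take the corresponding productions $F\to a\pi$, add $F\to\varepsilon$ if $\varepsilon\in F$, and make $L$ initial. By induction on length, each nonterminal $F$ generates exactly the set $F$. $\square$

## 8 Conclusion

The five numbers measured by the finite context and kernel properties are related only by the inequalities built into their definitions. In particular, the dual learner of [4], run with one context per nonterminal, already learns languages whose nonterminals cannot be weakly characterized by any finite number of contexts. Our alphabets depend on the profile, and we have not determined whether every profile occurs over a two-letter alphabet.
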